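\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\imp}{\Rightarrow}
\newcommand{\M}{{\cal M}}
\newcommand{\F}{{\cal F}}
\newcommand{\X}{{\cal X}}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\nt}{{\sim}}

\begin{document}
\title{Decidable Logics without Bounded Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\pagestyle{plain}

\begin{abstract}
We give a method to prove that a logic has no terminating sequent
calculus. It applies to all {\em bounded} calculi: those given by
schemata, with arbitrary premises, that inspect propositions down to a
fixed depth and use neither auxiliary syntax nor negative tests. No such
calculus terminates for Mints' fragment of Constructive Predicate Logic,
if it is finitely branching, nor for Monadic Classical Logic, K4, S4, or
S5, if it introduces no new predicate symbol. With negative tests, in
contrast, a finitely axiomatized extension of K4 has a finite
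terminating calculus exactly when it is decidable.
\end{abstract}

\section{Introduction}

This paper asks whether the decidability of a logic can always be
explained by a sequent calculus in which proof search terminates.

Dowek and Jiang \cite{DJ} call {\em introduction rule} a rule whose
premises precede its conclusion in a well-founded order, and {\em
automaton} a finitely branching system of such rules. They obtain
decidability results by adding admissible rules to a system until its
other rules can be dropped. For Constructive Predicate Logic, this leads
to a system ${\cal D}$ in the style of Vorob'ev, Hudelmaier, Dyckhoff,
and Negri \cite{Vorobev,Hudelmaier93,Dyckhoff,DN}. Three
non-introduction rules remain: one for negative universal quantifiers,
one for positive existential quantifiers, and the rule
$$\frac{\Gamma, (\forall x\,C) \imp B \vdash C \qquad \Gamma, B \vdash G}
       {\Gamma, (\forall x\,C) \imp B \vdash G}
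  \quad \mbox{$x$ not free in $\Gamma, B$}$$
for positive universal quantifiers. Undecidability does not account for
this last rule: the fragment whose universal quantifiers are positive
and whose existential quantifiers are negative is decidable, by a
theorem of Mints \cite{Mints}. One may therefore hope that one more
round of saturation would eliminate it. The same question arises for the
modal logics K4 and S4. The terminating procedures of
\cite{DJ06,HSZ,Hudelmaier96} use brackets and loop checks, histories, or
a preliminary translation to clausal form.

Negative answers are known for restricted rule formats. Iemhoff
\cite{Iemhoff}, for focused rules, and Akbar Tabatabai and Jalali
\cite{AJ}, for semi-analytic rules, show that a terminating calculus
yields uniform interpolation, which K4 and S4 lack. These results
constrain the principal proposition, the contexts, the modal rules, and
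the order. They leave open that a rule of another shape could succeed,
and their criterion is silent on a logic that has uniform interpolation,
such as S5.

We consider instead all the {\em bounded} calculi. Their rules may have
any number of principal propositions and arbitrary premises, there may
be infinitely many rules, and the order is arbitrary. What is required
is that the conclusions are patterns of bounded depth, and that the
calculus operates on the sequents of the fragment itself and proves
exactly the valid ones. We show that none of the following consists of
introduction rules only:
\begin{itemize}
\item a finitely branching bounded calculus for Mints' fragment, or for
its restriction to $\imp$ and $\forall$ (Theorem \ref{mints});
\item a bounded calculus for the non-prenex Bernays--Sch\"onfinkel
fragment (Theorem \ref{classical});
\item a bounded calculus, introducing no new predicate symbol, for
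Monadic Classical Logic (Theorem \ref{classical}) or for any normal
extension of K4 with arbitrarily large clusters (Theorem \ref{modal}).
For K4, S4, and S5, this extends to labeled and nested sequents
(Theorem \ref{labeled}).
\end{itemize}
We also determine which of the sixteen constructive fragments defined by
the signs of their quantifiers have a bounded calculus of introduction
rules, when infinite branching is allowed (Theorem \ref{classification}).
These results are to saturation what Squier's theorem \cite{Squier} is
to completion in rewriting: the obstruction lies in the logic, whatever
its presentation.

All the negative results are proved in the same way. Suppose the rules
inspect propositions down to depth $d$. We choose an invalid proposition
$T$ whose effect cannot be observed at this depth. If a sequent $S$
follows from $T$, we make it valid by hiding hypotheses below depth $d$.
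The last rule of a proof of this disguised sequent does not see the
hidden hypotheses. So it applies to $S$ as well, and its premises again
follow from $T$. Proof search, started on $\vdash T$, can thus go on
forever.

Some restriction on side conditions is necessary. We prove that if rules
may also perform negative tests, such as the absence of a hypothesis,
then a finitely axiomatized intermediate logic or normal extension of K4
has a finite automaton if and only if it is decidable (Theorem
\ref{tests}).

Section \ref{secdef} defines bounded calculi and disguises. Sections
\ref{secconstr}, \ref{secclass}, and \ref{secmodal} apply the method to
constructive, classical, and modal logics. Section \ref{sectests} deals
with negative tests.

\section{Schemata, Automata, and Disguises}
\label{secdef}

\subsection{Schemata and Automata}

Propositions are built with $\bot$, $\wedge$, $\vee$, $\imp$, and either
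the quantifiers or the modality $\Box$. We write $\neg A$ for $A \imp
\bot$ and $\top$ for $\neg\bot$. Predicate logic has infinitely many
predicate symbols of each arity, any set of function symbols, and no
equality. {\em Propositional symbols} are predicate symbols of arity
$0$. Bound variables are kept distinct from each other and from free
variables.

The sides of a sequent may be lists, multisets, or sets. The propositions
on the left are {\em negative}, those on the right {\em positive}, and
the sign changes on the left of an implication. The {\em depth} of an
occurrence in a proposition is the number of connectives, quantifiers,
and modalities above it.

Validity is understood in Kripke models: with increasing domains in the
constructive case, and with a single world in the classical case. A
proposition or sequent is {\em true in a model} if it holds at all worlds
under all assignments. A sequent {\em follows from} $T$ if it is true in
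every model where $T$ is true. A {\em fragment} is a set of sequents
closed under replacing a subproposition $A \imp D$ or $A \wedge D$ by
$D$.

\begin{definition}[Calculus, Pseudo-automaton, Automaton]
A {\em calculus} for a fragment $\F$ is a set of inferences
$S_1, ..., S_n / S$ between sequents of $\F$ that proves exactly the
valid sequents of $\F$. Following \cite{DJ}, it is a {\em
pseudo-automaton} if, for some well-founded order, every premise precedes
its conclusion. It is an {\em automaton} if, in addition, each sequent is
the conclusion of finitely many inferences.
\end{definition}

\begin{definition}[Schema, Bounded calculus]
A {\em schema} is an inference in which meta-variables $X(t_1,...,t_k)$
may stand in the place of atomic propositions. In the conclusion, the
arguments of each meta-variable must be distinct variables. An {\em
instance} is obtained by choosing, for each $X$, a proposition $A$ whose
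free variables are among $x_1,...,x_k$ and replacing $X(t_1,...,t_k)$ by
$(t_1/x_1,...,t_k/x_k)A$. The schema may forbid some predicate symbols
in $A$.

A calculus for $\F$ has {\em depth} $d$ if it consists of all the
instances in $\F$ of a set of schemata whose conclusions have no
occurrence of depth greater than $d$. It is {\em bounded} if it has depth
$d$ for some $d$.
\end{definition}

As the set of schemata may be infinite, this covers the usual notations.
A context $\Gamma$ or $\Box\Gamma$ stands for lists of meta-variables of
all lengths. An arbitrary term, or an arbitrary atomic proposition, is
obtained by writing one schema for each. The condition that $x$ is not
free in $X$ is expressed by omitting $x$ from its arguments. So all the
sequent calculi of \cite{DJ}, and all the finite ones in the formats of
\cite{Iemhoff,AJ}, are bounded. Rules that rewrite at arbitrary depth, or
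test that two arbitrary propositions differ, are not covered.

A calculus is {\em symbol-preserving} if every predicate symbol of a
premise occurs in the conclusion. This holds for every finitely branching
calculus invariant under renaming of predicate symbols. A calculus is
{\em non-guessing} if, for each sequent $S$, infinitely many
propositional symbols occur in no premise of an inference with conclusion
$S$. Symbol-preserving calculi and finitely branching calculi are
non-guessing. A non-guessing calculus may still choose arbitrary terms,
and draw fresh symbols from a reserved stock.

\subsection{Disguises}

\begin{definition}[Disguise]
Let $S$ be a sequent and $H(x)$ a proposition, the {\em guard}, with no
free variable other than $x$ and no instance occurring in $S$. A {\em
$d$-disguise} of $S$ is a sequent $S'$ obtained by simultaneously
replacing some occurrences $D$, of depth greater than $d$, by
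$H(t) \imp D$ if they are positive and by $H(t) \wedge D$ if they are
negative. The term $t$ depends on the occurrence and may contain
variables bound above it.
\end{definition}

If $B$ is an occurrence in $S$, we write $B'$ for the corresponding
subproposition of $S'$, including the guard placed on $B$, if any. A
closed guard can always be prevented from occurring in $S$ by prefixing
it with enough copies of ``$\top \imp$''. We do this silently.

\begin{lemma}[Key lemma]
\label{key}
Consider a calculus of depth $d$ for $\F$. If $S$ has a valid
$d$-disguise $S' \in \F$, with guard $H$, then $S$ is the conclusion of
an inference whose premises are true in every model where $H(x)$ is true.
\end{lemma}

\begin{proof}
Define the erasure $e$ by $e(H(t) \imp D) = e(H(t) \wedge D) = e(D)$,
letting $e$ commute with the constructors in all other cases. It commutes
with injective renamings of variables. For each occurrence $B$ in $S$,
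the proposition $B'$ is not an instance of $H$: either it is $B$, or it
properly contains an instance of $H$. Hence, by induction, $e(B') = B$.

As $S'$ is valid, it has a proof. The last inference of this proof has
valid premises and is the instance of a schema by some substitution
$\sigma$. Let $\sigma_0$ be obtained by erasing the values of $\sigma$.
Erasure adds no free variable and no symbol, so $\sigma_0$ defines an
instance of the same schema. Its sequents are obtained from those of the
first instance by deleting guards. So they are in $\F$, and its premises
are true in every model where $H(x)$ is true.

It remains to check that its conclusion is $S$. The sequents $S$ and $S'$
coincide down to depth $d$. So each meta-variable of the conclusion of
the schema stands at the position of an occurrence $B$ of $S$, and
$\sigma$ replaces it by $B'$. As its arguments are distinct variables,
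$\sigma_0$ replaces it by $e(B') = B$.
\qed
\end{proof}

\begin{definition}[Trap]
A {\em trap} is a set $\X$ of sequents that contains an invalid sequent
and such that each element of $\X$ is the conclusion of an inference
whose premises are all in $\X$.
\end{definition}

\begin{lemma}
\label{trap}
A calculus that has a trap is not a pseudo-automaton.
\end{lemma}

\begin{proof}
An inference with an invalid conclusion has an invalid premise, as
otherwise its conclusion would be provable. So the trap contains an
infinite sequence of invalid sequents, each one a premise of the previous
one.
\qed
\end{proof}

This lemma is a form of the uniqueness of fixed points for terminating
logic programs \cite{Bezem}. As the sequents in its proof are invalid,
trying the axioms first does not restore termination.

In the proofs of the negative results, $d$ is the depth of the calculus
under consideration and $m = 2^{d+1}+1$. A proposition has fewer than
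$2^{d+1}$ occurrences of depth at most $d$.

\section{Constructive Predicate Logic}
\label{secconstr}

For $Q \subseteq \{\forall^+, \forall^-, \exists^+, \exists^-\}$, let
$\F_Q$ be the set of sequents $\Gamma \vdash G$ in which every
quantifier, together with its sign, is in $Q$. The quantifiers
$\forall^+$ and $\exists^-$ are {\em strong}, the two others {\em weak}.
Mints' fragment is $\F_{\{\forall^+,\exists^-\}}$. The {\em positive
minimal fragment} \cite{DJ06} consists of its sequents built with $\imp$
and $\forall$ only.

\subsection{Positive universal quantifiers}

\begin{theorem}
\label{mints}
Let $\F$ be Mints' fragment, the fragment $\F_{\{\forall^+\}}$, or the
positive minimal fragment. No bounded non-guessing calculus for $\F$ is a
pseudo-automaton. In particular, $\F$ has no bounded automaton.
\end{theorem}

The proposition $T$ will be a form of the double negation shift. It
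cannot itself be the guard, because its quantifier would become negative.
We represent its quantified part by a propositional symbol instead.

\begin{proof}
Let $O$ be a propositional symbol. Write $\nt A$ for $A \imp O$ and
$\Pe(A)$ for the instance $(\nt A \imp A) \imp A$ of Peirce's law. Both
$A$ and $\nt A$ imply $\Pe(A)$. Hence $O \imp \Pe(A)$ and
$\nt\nt\Pe(A)$ are valid. With unary symbols $P_1,...,P_m,R$, let
$$C(x) = P_1(x) \imp \cdots \imp P_m(x) \imp \Pe(R(x))
  \qquad\qquad T = \nt\nt\forall x\,C(x)$$
We prove that the set $\X$ of the sequents of $\F$ that follow from $T$
is a trap.

The sequent $\vdash T$ is in $\X$ and is invalid. Indeed, take
$\mathbb{N}$ as set of worlds and as domain, let the $P_j$ always hold,
$O$ never hold, and $R(k)$ hold at the worlds greater than $k$. Then
$C(k)$ fails at the world $k$. So $\forall x\,C(x)$ holds nowhere and $T$
fails.

\medskip\noindent{\em The disguise.}
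Let $S \in \X$. Choose a propositional symbol $q \neq O$ that occurs
neither in $S$ nor in a premise of an inference with conclusion $S$, and
let
$$H(x) = \Pe(q) \imp C(x)$$
In the first two fragments, place the guard $H(t)$ on each negative atom
$P_j(t)$ of depth greater than $d$. In the minimal fragment, each negative
atom is the rightmost atom either of a hypothesis of $S$, or of the
left-hand side $N$ of a positive occurrence $N \imp D$. In the latter
case, if the atom is $P_j(t)$ and $N \imp D$ has depth greater than $d$,
place the guard $H(t)$ on $N \imp D$. No quantifier lies between this
occurrence and the atom. In both constructions, an atom that gives rise
to a guard is called {\em protected}.

The resulting sequent $S'$ is in $\F$. Each proposition $A$ of $S$ has at
most $2^{d+1}$ unprotected negative atoms of the form $P_j(t)$. So it has
an {\em index} $i \in \{1,...,m\}$ such that all the negative occurrences
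of $P_i$ in $A$ are protected.

We claim that $S'$ is valid. Suppose it fails at the root of a model
$\M$, under an assignment $\rho$. We build a model $\M^*$ of $T$ in which
$S$ fails, contradicting $S \in \X$.

\medskip\noindent{\em The model $\M^*$.}
Let $E$ be the finite set of the values of the terms and subterms of $S$
that contain no bound variable. The model $\M^*$ has the worlds of $\M$.
If $D_w$ is the domain of $\M$ at $w$, that of $\M^*$ is
$$(D_w \times \{1,...,m\}) \cup (E \times \{0\})$$
A function symbol $f$ maps $(a_1,i_1),...,(a_k,i_k)$ to
$(f(a_1,...,a_k), \max(0,i_1,...,i_k))$ if this pair is in the domain,
and to $(f(a_1,...,a_k),1)$ otherwise. Predicate symbols are interpreted
as in $\M$ on first components, with one exception: $P_j$ holds of
$(a,j)$ at $w$ when both $P_j(a)$ and $H(a)$ hold at $w$ in $\M$.

\medskip\noindent{\em The proposition $T$ is true in $\M^*$.}
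Let $J$ be the conjunction of $\Pe(q)$ and of the $\Pe(R(a))$ for
$a \in E$. At a world where $J$ holds, $C$ holds in $\M^*$ of each
$(a,0)$. It also holds of each $(a,j)$ with $j \geq 1$. Indeed, if
$P_1,...,P_m$ hold of $(a,j)$ at a later world, then $P_1(a),...,P_m(a)$,
$H(a)$, and $\Pe(q)$ hold there in $\M$, and so does $\Pe(R(a))$. Thus
$J \imp \forall x\,C(x)$ is true in $\M^*$. As $\nt\nt$ is monotone and
commutes with finite conjunctions, $\nt\nt J$ is true, and so is $T$.

\medskip\noindent{\em The sequent $S$ fails in $\M^*$.}
Assign $(\rho(y),0)$ to each free variable $y$ of $S$. Let $A$ be a
proposition of $S$, with index $i$. When a bound variable of $A$ has the
value $a$ in $\M$, give it the value $(a,i)$ in $\M^*$. A term of $A$
with value $a$ in $\M$ then has the value $(a,i)$ or $(a,0)$ in $\M^*$.

We prove the following by induction on the occurrence $B$ in $A$, for all
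worlds and values of the bound variables at which the guards placed
strictly above $B$ hold in $\M$:
\begin{quote}
$(*)$ if $B$ is negative and $B'$ holds in $\M$, then $B$ holds in
$\M^*$; if $B$ is positive and $B$ holds in $\M^*$, then $B'$ holds in
$\M$.
\end{quote}
If $B$ itself carries a guard, we may assume that this guard holds too.
In the negative case it is a conjunct of $B'$, and in the positive case
we pass to a later world where it holds. For a positive atom, $(*)$ holds
because predicates have only been restricted. For a negative atom, the
only case to consider is $P_i(t)$, with $t$ of value $(a,i)$. This atom
is protected, so $H(a)$ holds, as required. The cases of the connectives
follow from the induction hypothesis, since guards persist at later
worlds. For a positive universal quantifier and an element $a$ of $\M$,
we instantiate with $(a,i)$. For a negative existential quantifier with
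witness $a$, we take the witness $(a,i)$. There are no other quantifiers.

By $(*)$, applied to each proposition of $S$, this sequent fails at the
root of $\M^*$. This proves the claim.

\medskip\noindent{\em The premises.}
By Lemma \ref{key}, $S$ is the conclusion of an inference whose premises
are true in every model where $H(x)$ is true. They do not contain $q$.
Take a model of $T$ and interpret $q$ as $\forall x\,C(x)$. Then
$\nt q \imp O$ is true, and so is $O \imp q$, because $O$ implies each
$\Pe(R(x))$. Hence $\nt q \imp q$ is true. So $\Pe(q)$ implies $q$, which
implies $C(x)$. Thus $H(x)$ is true in this model, and so are the
premises. They are therefore in $\X$, and Lemma \ref{trap} applies.
\qed
\end{proof}

\subsection{Mixing weak and strong quantifiers}

When both kinds of quantifiers are present, no hypothesis on branching or
on new symbols is needed.

\begin{theorem}
\label{mixed}
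If $Q$ contains a weak and a strong quantifier, then $\F_Q$ has no bounded
pseudo-automaton.
\end{theorem}

\begin{proof}
Let $R$ have arity $m$, let
$T = \neg\neg\exists x_1...\exists x_m\,R(x_1,...,x_m)$, and let $\X$ be
the set of the sequents of $\F_Q$ that follow from $T$. The proposition
$T$ is invalid and is equivalent to
$\neg\forall x_1...\forall x_m\,\neg R(x_1,...,x_m)$. As $Q$ contains a
weak quantifier, $\vdash T$ is in $\X$ for one of these two forms. As $Q$
contains a strong quantifier, one of them may occur negatively. Given
$S \in \X$, place that form as a guard on each positive atom
$R(t_1,...,t_m)$ of depth greater than $d$. By Lemmas \ref{key} and
\ref{trap}, it suffices to prove that the resulting sequent $S'$ is valid.

Suppose $S'$ fails at the root of $\M$. Let $U$ be the upward closed set
of the worlds where $\neg\exists x_1...\exists x_m\,R(x_1,...,x_m)$
holds. Build $\M^*$ by adding new elements $e_1,...,e_m$ to all the
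domains. Let $\pi$ map them to an element of the domain of the root of
$\M$ and fix the old elements. Interpret function and predicate symbols
by first applying $\pi$ to their arguments, and moreover let
$R(e_1,...,e_m)$ hold on $U$. From every world, a world where $R$ is
non-empty in $\M^*$ is accessible. So $T$ is true in $\M^*$.

Keep the values of the free variables. Then $(*)$ holds at every world
and for all values of the bound variables in $\M^*$, their images by
$\pi$ being used in $\M$. As $\pi$ is onto, all the inductive cases are
immediate. The only atomic case to consider is that of a positive atom
$R(t_1,...,t_m)$ whose arguments denote $e_1,...,e_m$, at a world of $U$.
These arguments must be $m$ distinct bound variables. So the atom has
depth at least $m > d$ and is guarded. The guard fails throughout $U$ in
$\M$, so the guarded atom holds. Thus $S$ fails in $\M^*$, a
contradiction.
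\qed
\end{proof}

\subsection{The sixteen fragments}

The hypotheses of Theorems \ref{mints} and \ref{mixed} turn out to be
exact.

\begin{theorem}[Classification]
\label{classification}
The fragment $\F_Q$ has a bounded pseudo-automaton if and only if
$Q \subseteq \{\forall^+,\exists^-\}$ or
$Q \subseteq \{\forall^-,\exists^+\}$. It has a bounded non-guessing
pseudo-automaton if and only if $Q \subseteq \{\exists^-\}$ or
$Q \subseteq \{\forall^-,\exists^+\}$.
\end{theorem}

We use two results on Constructive Propositional Logic. The first is the
completeness of the calculus G4ip \cite{Dyckhoff}. This calculus inspects
only the main connectives of the hypotheses, of the conclusion, and of the
left-hand sides of the hypotheses that are implications. The second is
Pitts' theorem \cite{Pitts}: for each proposition $A$ and list of atoms
$\bar p$, there are propositions $\forall\bar p\,A$ and
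$\exists\bar p\,A$, built with the other atoms of $A$, that are
respectively the weakest $\bar p$-free proposition implying $A$ and the
strongest $\bar p$-free consequence of $A$.

\begin{proof}
The negative statements are Theorems \ref{mints} and \ref{mixed}. For the
positive ones, we extend G4ip with sound rules for the quantifiers in $Q$.

For $\forall^-$, a hypothesis $\forall x\,A$ may be replaced by any finite
conjunction of instances of $A$. For $\exists^+$, a proposition
$\exists x\,A$ that is the conclusion, or the left-hand side of a
hypothesis, may be replaced by any finite disjunction of instances. For
$\exists^-$, we add the usual left rule. For $\forall^+$, we add the usual
right rule and, for each quantifier-free $A$, the schema
$$\frac{A \vdash \forall x\,C \qquad \Gamma, A \imp B \vdash G}
       {\Gamma, (\forall x\,C) \imp B \vdash G}$$
The resulting system is bounded, and it is symbol-preserving if
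$\forall^+ \notin Q$.

Give atoms and $\bot$ the weight $1$ and, with $\oplus$ the natural sum of
ordinals, let
$$|A \imp B| = |A \vee B| = |A| \oplus |B| \oplus 1 \qquad
  |A \wedge B| = |A| \oplus |B| \oplus 2$$
and $|\forall x\,A| = |\exists x\,A| = |A| \cdot \omega$. Every rule
decreases the multiset of the weights of the sequent. So completeness
follows by induction, once each valid sequent $S$ is shown to be the
conclusion of an inference with valid premises.

Take a cut-free proof of $S$ in Gentzen's calculus. We define a
quantifier-free translation $A^\circ$, fixing atoms and commuting with
connectives. If the quantifiers are weak, it expands them into
conjunctions and disjunctions over a finite non-empty set containing the
terms used in the proof. If they are strong, we let
$(\forall x\,A)^\circ = \forall\bar p\,A^\circ$ and
$(\exists x\,A)^\circ = \exists\bar p\,A^\circ$, where $\bar p$ lists the
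atoms of $A^\circ$ containing $x$. In both cases, induction on the proof
shows that $S^\circ$ is valid; in the strong case, the eigenvariable
condition ensures that the rest of the sequent is $\bar p$-free. Induction
on $A$ shows that $A^\circ$ implies $A$ when $A$ is positive, and that $A$
implies $A^\circ$ when $A$ is negative. So any sequent of $\F_Q$ with a
valid translation is valid.

Suppose a quantifier rule applies to $S$. The usual $\exists$-left and
$\forall$-right rules are invertible. In the other rules, choose the
instances used by the translation, or $A = (\forall x\,C)^\circ$. Then
$A \vdash \forall x\,C$ is valid and the remaining premise has the
translation $S^\circ$. If no quantifier rule applies, $S$ has no
quantifier at a position inspected by G4ip. So the last rule of a G4ip
proof of $S^\circ$ applies to $S$, and its premises have valid
translations.
\qed
\end{proof}

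Apart from the quantifiers that occur under no implication, the fragment
decided by the system ${\cal D}$ in \cite{DJ} is $\F_{\{\exists^-\}}$. By
Theorem \ref{classification}, no bounded non-guessing calculus of
introduction rules can handle this fragment together with any one of the
three other signed quantifiers.

\section{Classical Predicate Logic}
\label{secclass}

We now consider two decidable fragments of Classical Predicate Logic,
without function symbols other than constants. In the {\em
Bernays--Sch\"onfinkel fragment}, no subproposition starting with a strong
quantifier has a free variable bound by a weak one, so that Skolemization
needs constants only. In the {\em monadic fragment}, predicate symbols
have arity at most one.

\begin{theorem}
\label{classical}
The Bernays--Sch\"onfinkel fragment has no bounded pseudo-automaton. The
monadic fragment has no bounded symbol-preserving pseudo-automaton.
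\end{theorem}

\begin{proof}
For the first statement, repeat the proof of Theorem \ref{mixed} with
one-world models. The fragment contains $\vdash T$, and it is closed under
the disguise, since the guard is closed and its quantifiers are strong.

For the second, let
$$T = \Big(\bigwedge_{i=1}^m \exists x \bigwedge_{j \neq i} P_j(x)\Big)
      \imp \exists x \bigwedge_{j=1}^m P_j(x)$$
Let $\X$ be the set of the sequents that follow from $T$ and have no
predicate symbol other than $P_1,...,P_m$. It contains the invalid sequent
$\vdash T$. Given $S \in \X$, guard with $T$ each positive atom of depth
greater than $d$. As the calculus is symbol-preserving, it suffices again
to prove that $S'$ is valid.

Suppose $S'$ fails in $\M$. Then $T$ is false in $\M$, as otherwise $S$
and $S'$ would be equivalent there. So, for each $i$, some element $a_i$
satisfies all the $P_j$ except $P_i$. Add an element $e$ satisfying them
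all, to get a model $\M^*$ of $T$. For a proposition $A$ of $S$, choose
$i$ such that $P_i$ does not occur in $A$ at depth at most $d$. Let $\pi$
map $e$ to $a_i$ and fix the other elements. Then $(*)$ holds for the
occurrences in $A$, as in the proof of Theorem \ref{mixed}. The only atomic
case to consider is a positive occurrence of $P_i$, and its guarded version
is true in $\M$. So $S$ fails in $\M^*$, a contradiction.
\qed
\end{proof}

\section{Modal Logics}
\label{secmodal}

Let $L$ be a normal modal logic containing K4. A sequent
$\Gamma \vdash \Delta$ is valid if
$\bigwedge\Gamma \imp \bigvee\Delta$ is in $L$. The {\em models} are the
transitive Kripke models in which all the theorems of $L$ are true. By the
canonical model construction, a sequent is valid if and only if it is true
in all of them. As $L$ is closed under substitution, a model remains a
model when propositional symbols are reinterpreted by sets of worlds
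definable by propositions.

A {\em cluster} is a set of worlds that all see each other. We say that $L$
has {\em arbitrarily large clusters} if, for each $n$, some frame validating
$L$ has a cluster with $n$ worlds. This is so for every logic between K4 and
S5.

\subsection{Sequents}

\begin{theorem}
\label{modal}
A normal extension of {\rm K4} with arbitrarily large clusters has no bounded
symbol-preserving pseudo-automaton.
\end{theorem}

\begin{proof}
We use the symbols $r,p_1,...,p_m$. The {\em type} of a world is the set of
the $j$ such that $p_j$ holds there. We identify a type with the conjunction
of literals describing it. The type $\varphi = \{1,...,m\}$ is {\em full},
the others are {\em proper}. With $\Box^+A = A \wedge \Box A$ and
$\Diamond A = \neg\Box\neg A$, let
$$\beta = r \wedge \Box^+\Big(r \imp \big(\neg\varphi \wedge
   \bigwedge_{\tau~\mathrm{proper}} \Diamond(r \wedge \tau)\big)\Big)
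   \qquad\qquad T = \neg\beta$$
By transitivity, a $\beta$-world sees $\beta$-worlds of every proper type.

Let $\X$ be the set of the sequents over $r,p_1,...,p_m$ that follow from
$T$. The sequent $\vdash T$ is invalid: let $r$ hold exactly on a cluster
with $2^m-1$ worlds, one of each proper type. Given $S \in \X$, guard with
$T$ every occurrence of $p_1,...,p_m$ of depth greater than $d$, whatever
its sign. It suffices to prove that $S'$ is valid. Suppose it fails at a
world $w_0$ of a model $\M$.

\medskip\noindent{\em The model $\M^*$.}
We select maximal worlds, in the manner of Fine \cite{Fine}. The {\em
profile} of a world is the set of the subpropositions $\Box B$ of $S'$ that
hold there in $\M$. Profiles increase along the accessibility relation. Let
$Z$ be the set of the $\beta$-worlds that have the same profile as all the
$\beta$-worlds they see. It is defined by the conjunction of $\beta$ and of
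the propositions $\Diamond(\beta \wedge \Box B) \imp \Box B$, for $\Box B$
in $S'$.

Every $\beta$-world sees a world of $Z$: take one of maximal profile among
the $\beta$-worlds it sees. Every $\beta$-world seen from $Z$ is in $Z$.
Hence every $\beta$-world sees worlds of $Z$ of every proper type.

Choose a proper type $\tau_0$ different from the type of $w_0$, and let $Y$
be the set of the worlds of $Z$ of type $\tau_0$. Let $\M^*$ be obtained from
$\M$ by making all the $p_j$ hold on $Y$. As $Y$ is definable, $\M^*$ is a
model.

\medskip\noindent{\em The proposition $T$ is true in $\M^*$.}
Suppose $\beta$ holds at $w$ in $\M^*$. The worlds of $Y$ satisfy
$r \wedge \varphi$ in $\M^*$, so neither $w$ nor a world it sees is in $Y$.
Then $\beta$ holds at $w$ in $\M$ also. But then $w$ sees a world of $Y$, a
contradiction.

\medskip\noindent{\em The sequent $S$ fails in $\M^*$.}
Consider the {\em intermediate reading} of $S$, in which unguarded atoms are
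read in $\M^*$, while each guarded atom takes the value of its guarded
version in $\M$. Let $A$ be a proposition of $S$, and choose $i$ such that
all the occurrences of $p_i$ in $A$ are guarded. We show by induction that,
at every world, each occurrence $\Box B$ in $A$ has the same value in the
intermediate reading as $\Box B'$ in $\M$.

By the induction hypothesis, the intermediate value of $B$ and the value of
$B'$ in $\M$ are the same Boolean combination of two kinds of components.
The first are $r$, guarded atoms, and boxed subpropositions of $S'$, all read
in $\M$. The second are symbols $p_j$ with $j \neq i$, read in $\M^*$ for $B$
and in $\M$ for $B'$. So the two values agree outside $Y$. On $Z$, the symbol
$r$ and the guarded atoms are constant. So, on $Z$, the two values are given
by one and the same function of the profile and of $\tau \setminus \{i\}$,
where $\tau$ is the type in $\M^*$ or in $\M$ respectively.

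A world $v \in Y$ sees worlds of $Z$, with its own profile, of every type but
at most one. This is true in $\M$, where the exception is $\varphi$, and in
$\M^*$, where it is $\tau_0$. Each set $\tau \setminus \{i\}$ comes from two
types, so all these sets are realized in both models. Therefore the value
taken at $v$ in either reading is taken in the other reading at some world
seen from $v$. By transitivity, the two readings take the same set of values
on the successors of any world. This completes the induction.

As $w_0 \notin Y$, the sequent $S$ fails at $w_0$ in the intermediate reading.
Finally, as $T$ fails on $Y$ in $\M$, the value of $p_j$ in $\M^*$ lies, at
every world, between those of $T \wedge p_j$ and $T \imp p_j$ in $\M$. By
monotonicity, $S$ fails at $w_0$ in $\M^*$, contradicting $S \in \X$.
\qed
\end{proof}

Theorem \ref{modal} does not cover calculi that introduce fresh
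propositional symbols, and we leave that case open.

\subsection{Labeled and nested sequents}

A {\em labeled sequent} consists of labeled propositions $x : A$ and
relational hypotheses $xRy$. It is valid in a class of frames if it holds in
every model on a frame of the class, under every assignment of worlds to
labels. Schemata may contain any labels and relational hypotheses, and depth
is measured inside the propositions $A$ only. Lemmas \ref{key} and \ref{trap}
are unchanged. Nested sequents are the labeled sequents whose relational
hypotheses form a tree, and hypersequents those that have none.

The {\em double} of a frame $(W,R)$ is $W \times \{0,1\}$, where $(w,a)$ sees
$(v,b)$ when $wRv$. Transitive relations, preorders, equivalence relations,
and universal relations are closed under doubling.

\begin{theorem}
\label{labeled}
Consider a class of transitive frames, closed under doubling and with
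arbitrarily large clusters. There is no bounded symbol-preserving
pseudo-automaton for its labeled sequents, for its nested sequents, or for
its hypersequents.
\end{theorem}

\begin{proof}
We follow the proof of Theorem \ref{modal}, with the models on frames of the
class. Only the choice of $Y$ changes, as it must avoid all the labeled
worlds. Replace the countermodel $\M$ by its double, with the labels in the
first copy. This preserves the values of propositions. Let $Y$ be the set of
the worlds of $Z$ of empty type in the second copy. Every $\beta$-world sees
a world of $Y$. In $\M^*$, a world of $Y$ sees worlds of $Z$, with its own
profile, of every type. These are the properties of $Y$ used above, and
definability is no longer needed.
\qed
\end{proof}

\section{From decidability to automata with tests}
\label{sectests}

We finally allow {\em negative tests}: side conditions of the form ``$A$ is
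not in $\Gamma$'' and ``$A$ is not an instance of the pattern $\Phi$''. Rules
are now counted in the usual way, with a variable $\Gamma$ for the context,
and a premise may contain the conjunction $\bigwedge\Gamma$.

Let $L$ be a propositional logic with finitely many connectives that contains
Constructive Propositional Logic and is given by finitely many axiom schemata
and modus ponens. A sequent $\Gamma \vdash G$ is valid if
$\bigwedge\Gamma \imp G$ is in $L$. This covers the finitely axiomatized
intermediate logics. It also covers the finitely axiomatized normal extensions
of K4, where necessitation can be dropped once $\Box A$ is added for each
axiom $A$.

\begin{theorem}
\label{tests}
Such a logic $L$ is decidable if and only if it has a symbol-preserving
automaton given by finitely many rules with negative tests.
\end{theorem}

The automaton runs a computation in its context. The difficulty is that it
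must be sound, complete, and terminating also on sequents that merely look
like states of this computation.

\begin{proof}
Proof search in such an automaton decides $L$. Conversely, let $L$ be
decidable. Up to renaming, there are finitely many propositions of each size.
So there is a computable function $f$ such that each theorem $G$ of size $x$
has a Hilbert proof of height at most $f(x)$, whose axiom schemata are
instantiated by propositions of height at most $f(x)$ over the symbols of $G$.

Write $0$ for $\bot$ and $n+1$ for $\top \wedge n$. A {\em record} is a
proposition of the form $\bot \imp A$, hence a theorem. Using conjunctions for
tuples and numerals for names, we write records as $\mathsf{done}(n)$,
$\mathsf{form}(A,n)$, etc. A {\em certificate} $[A,n,P]$ is the proposition
$(\bot \imp (n \wedge P)) \imp A$, which is equivalent to $A$. A {\em clause}
$U_1,...,U_k \rightarrow V$, where $V$ may mention $G$, denotes the rule
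$$\frac{\Gamma, V \vdash G}{\Gamma \vdash G}
  \quad \mbox{$U_1,...,U_k$ in $\Gamma$ and $V$ not in $\Gamma$}$$
We use three groups of clauses.

The first group creates a record containing $G$ and then works
deterministically, each clause producing one record from one record. It
computes the size $x$ of $G$ with a stack, recognizing propositional symbols
by a test, runs a counter machine for $f$, and produces
$\mathsf{done}(f(x))$. We need it to stop when started on any record, a
classical requirement \cite{Davis}. The counting phase does, since the total
size of the entries of the stack decreases. In the second phase, the record
also stores the input, a limit, and a clock. Each step decrements the clock.
When the clock is $0$, the limit is incremented, the clock is set to the
limit, and the machine is restarted on the stored input. An arbitrary record
therefore leads to a stop or to a restart. After a restart on an input
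$u+1+\cdots+1$, with $j$ increments and $u$ not a successor, the machine
follows its computation on $j$, unless it meets an ill-formed numeral and
stops. So it stops at the latest when the limit is large enough.

The second group produces $\mathsf{sub}(G)$, $\mathsf{sub}(c)$ for each
nullary connective $c$, and $\mathsf{sub}(B)$ from $\mathsf{sub}(A)$ for each
immediate subproposition $B$ of $A$. It also contains
$$\mathsf{done}(n+1) \rightarrow \mathsf{done}(n) \qquad\quad
  \mathsf{sub}(A), \mathsf{done}(n) \rightarrow \mathsf{form}(A,n)$$
and, for each connective $c$ of arity $k \geq 1$,
$$\mathsf{form}(A_1,n+1),...,\mathsf{form}(A_k,n+1)
  \rightarrow \mathsf{form}(c(A_1,...,A_k),n)$$

The third group contains, for each axiom schema $\Phi$, the clause
$$\mathsf{done}(n), \mathsf{form}(A_1,0),...,\mathsf{form}(A_k,0)
  \rightarrow [\Phi(A_1,...,A_k),n,\top]$$
and the clause $U, V \rightarrow [A,n,U \wedge V]$, where $U = [B,n+1,P_1]$
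and $V = [B \imp A,n+1,P_2]$.

Call a certificate {\em justified} in $\Gamma$ if it has the form
$[\Phi(A_1,...,A_k),n,\top]$, or the form $[A,n,U \wedge V]$ just described
with $U$ and $V$ in $\Gamma$. We add the axiom $\Gamma, [G,n,P] \vdash G$ and
the {\em reset} rule
$$\frac{\vdash \bigwedge\Gamma \imp G}{\Gamma \vdash G}$$
which applies when some element of $\Gamma$ is neither a record nor a
justified certificate. This condition splits into finitely many rules with
negative tests. All the rules are sound and symbol-preserving, and the system
is finitely branching.

For termination, fix $G$ and $\Gamma$. The first group adds finitely many
records. In the other groups, each recursive clause passes to a
subproposition or decreases a counter, so they also add finitely many
propositions. No proposition is added twice. After a reset, the context is
empty and receives only records and justified certificates, so there is no
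second reset. Thus every sequence of backward steps is finite, and the
transitive closure of the premise relation is a well-founded order.

For completeness, let $\Gamma \vdash G$ be valid. After a reset, if one
applies, we may assume that each element of $\Gamma$ is a record or a
justified certificate. By induction on their size, these elements are
theorems. So $G$ is a theorem. The first group produces
$\mathsf{done}(f(x))$, the second all the propositions needed to instantiate
the axioms of a Hilbert proof of $G$, and the third a certificate $[G,0,P]$.
The axiom then applies.
\qed
\end{proof}

Without their negative tests, these rules are bounded. So, for a decidable,
finitely axiomatized normal extension of K4 with arbitrarily large clusters, a
symbol-preserving automaton exists when such tests are allowed, by Theorem
\ref{tests}, and no bounded one exists without them, by Theorem \ref{modal}.

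\end{document}
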